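\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=25mm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\score}{\mathrm{sc}}

\title{Differentially Private Counting of Outliers\\
with Near-Optimal Error on Every Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately the number of distance-based outliers can be released under differential privacy. An outlier is one of $N$ records in $\R^d$ that has fewer than $k$ other records within a given radius. Okada, Fukuchi, Kakizaki and Sakuma placed the global sensitivity of this count between a linear and an exponential function of $d$. They also gave an $(\epsilon,\delta)$-private mechanism based on a smooth sensitivity bound, which they evaluate in exponential time. We improve both results.
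First, we determine the global sensitivity and show that the exponential growth is real.
Second, we give an $\epsilon$-private mechanism that runs in time polynomial in $N$ and $d$. For $\delta\le 1/N$ and constant confidence, its error on every database is $O(\log\log N/\sqrt{\log N})$ times their noise level.
Third, we give an $\epsilon$-private mechanism, polynomial in fixed dimension, whose error for $k<1/\epsilon$ and $k\le N/2$ is within a factor $O(\log(2k)\log(2d+\log k))$ of the local minimax lower bound on every database. For larger $k$ the guarantee holds with a larger neighborhood, and we show that this enlargement is needed. For fixed $k$ and $\epsilon$ and large $N$, the best possible factor is $\Theta(\log d)$. Exact smooth sensitivity and the inverse sensitivity mechanism can both lose a factor $2^{\Omega(d)}$.
\end{abstract}

\section{Introduction}
An analyst who monitors personal data often needs to know whether it contains many anomalous records. Naming these records is incompatible with differential privacy~\cite{DMNS}, but their number can be released with noise. Okada, Fukuchi, Kakizaki and Sakuma~\cite{OFKS} introduced this problem for the distance-based outliers of Knorr and Ng~\cite{KN}.

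The difficulty is that a single record can decide the status of many others. Noise that covers the worst case is therefore large, and one wants an error that adapts to the database. We ask how small this error can be, and whether it can be attained efficiently.

\subsection{Related Works}
We begin with the results that we improve. Theorem~4 of \cite{OFKS} states that the global sensitivity of the count lies between $\min\{N,2dk+1\}$ and $\min\{N,kK_d+1\}$, where $K_d$ is the kissing number. Their Theorem~6 bounds the local sensitivity at distance $t$ through the number of records in one ball whose degree is within about $t$ of $k$. This gives a Gaussian mechanism by smooth sensitivity~\cite{NRS}. The bound is evaluated by enumerating subsets of records, and a faster algorithm is left open. The later work on outliers that we know of either relaxes the privacy notion~\cite{APV} or scores new points against private reference data~\cite{ROK}.

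Several general methods apply to the count. Asi and Duchi~\cite{AD} identified the local modulus $\omega(X,t)$, the largest change caused by replacing $t$ records, as the local minimax benchmark at $t\approx1/\epsilon$. Their inverse sensitivity mechanism has error at most $\omega(X,O(\epsilon^{-1}\log N))$ here, and it optimizes over nearby databases. The shifted inverse mechanism of Fang, Dong and Yi~\cite{FDY} and its extension~\cite{LRSS} use deletions only, but take superpolynomial time in general. Section~\ref{sec:compare} shows that these guarantees can be exponentially larger than $\omega(X,\lceil1/\epsilon\rceil)$. Brown et al.~\cite{BLMS} obtain faster algorithms for monotone statistics, with accuracy measured on random subsamples.

Our count is also a statistic of the degrees of a graph. Node-private methods for degrees~\cite{KNRS,RS,ASSSU} have guarantees in terms of a degree bound, which can be of order $N$ when the inliers form a dense cluster. Linear programs give efficient mechanisms for join queries~\cite{CZ,FDY,DFYTM}, in some cases with a doubly logarithmic optimality ratio~\cite{DFYTM}. The number of inliers is a distinct count over a $(k+1)$-fold self-join, which can have order $N^{k+1}$ tuples. We know of no local minimax guarantee for it from these methods.

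We borrow several ideas. Scoring outputs against interleaved sequences, including sequences of linear programs, comes from \cite{FDY}. Choosing a scale privately and then releasing a penalized optimum follows the recursive mechanism of Chen and Zhou~\cite{CZ}. Our deletion program extends Charikar's program for densest subgraphs~\cite{Cha}. Bounding neighborhood counts by kissing numbers is classical~\cite{MTTV}, and our lower bounds use the packing argument~\cite{HT}.

\subsection{Our Contribution}
Let $\kappa_d$ be the strict kissing number (Section~\ref{sec:global}) and let $\Delta=\min\{N,k\kappa_d\}$. In this summary the failure probability is constant.

{\bf Exact global sensitivity.} The global sensitivity equals $k\kappa_d+1$ whenever $N>k\kappa_d$ (Theorem~\ref{thm:global}). Since $\kappa_d\ge(2/\sqrt3)^d$, this closes the gap in \cite{OFKS}. The proof is elementary.

{\bf Polynomial time in every dimension.} We give a mechanism with $\delta=0$ that runs in polynomial time (Theorem~\ref{thm:del}). On every database, its error is asymptotically smaller than the noise of \cite{OFKS} with $\delta\le1/N$ (Corollary~\ref{cor:compare}).

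{\bf Near-optimal error on every database.} Our main result, Theorem~\ref{thm:main}, gives for $k\le N/2$ the error
\[
 O\bigl(\log(2k)\log\log(2\Delta)\bigr)\cdot\omega(X,t^*),\qquad
 t^*=\Theta\Bigl(\frac1\epsilon+\min\Bigl\{k,\frac{\log\Delta}{\epsilon}\Bigr\}\Bigr),
\]
on every database that has an inlier. If $k<1/\epsilon$, it holds on all databases with $t^*=\lceil1/\epsilon\rceil$, the radius of the lower bound itself. The running time is polynomial in fixed dimension. Theorem~\ref{thm:lower} shows that the radius and the factor $\log\log\Delta$ are both needed.

Both mechanisms use a relaxation with two parameters. A \emph{window} limits how far from $k$ the degree of an affected record may be, and a \emph{budget} limits a fractional number of edits. The window has to be logarithmic, but concavity lets us keep the budget doubly logarithmic.

\section{Differential Privacy}
A database is a tuple $X=(x_1,\dots,x_N)\in(\R^d)^N$. We write $H(X,Y)=|\{i:x_i\ne y_i\}|$, and $X\sim Y$ if $H(X,Y)=1$. Throughout, $0<\epsilon\le1$, the failure probability is $0<\gamma\le1/2$, and $\log$ has base $2$.

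\begin{definition}[Differential privacy]
A mechanism $\A$ is $(\epsilon,\delta)$-private if $\Pr[\A(X)\in E]\le e^\epsilon\Pr[\A(X')\in E]+\delta$ for all $X\sim X'$ and all events $E$. It is $\epsilon$-private if this holds with $\delta=0$.
\end{definition}

We use two standard facts. Privacy parameters add under adaptive composition. At Hamming distance at most $t$, the defining inequality holds with $(t\epsilon,te^{t\epsilon}\delta)$ in place of $(\epsilon,\delta)$.

\subsection{Sensitivity and Local Modulus}
\begin{definition}[Local modulus]
For a real-valued query $f$, let
\[
 \omega_f(X,t)=\max_{Y:\,H(X,Y)\le t}|f(Y)-f(X)|.
\]
The global sensitivity is $GS_f=\max_X\omega_f(X,1)$.
\end{definition}

The following known bound (see \cite{AD}) makes the modulus our benchmark.

\begin{proposition}[Local minimax lower bound]\label{prop:local}
Let $t=\lceil1/\epsilon\rceil$, and let $\A$ be $(\epsilon,\delta)$-private with $\delta\le\epsilon/200$. For every $X$ there is $Y$ with $H(X,Y)\le t$ and $\Pr[|\A(Y)-f(Y)|\ge\omega_f(X,t)/2]>1/10$.
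\end{proposition}
\begin{proof}
Let $X'$ attain the modulus, and let $p$ be the larger of the stated probabilities for $Y=X$ and $Y=X'$. Apply privacy at distance $t\le2/\epsilon$ to the event $\{y:|y-f(X)|<\omega_f(X,t)/2\}$. This gives $1-p\le e^2p+e^2/100$, so $p>1/10$.
\end{proof}

\subsection{Exponential Mechanism}
Suppose that a score $s_X(y)$ changes by at most $1$ between neighboring databases. Then sampling $y$ with probability, or density, proportional to $e^{-\theta s_X(y)}$ is $2\theta$-private~\cite{MT}. We build scores as in \cite{FDY}.

\begin{definition}[Interleaved sequences]
Let $n$ be even. Sequences $v_X(0)\le\dots\le v_X(n)$, one for each database, are \emph{interleaved} if $v_X(j)\le v_{X'}(j+1)$ for all $X\sim X'$ and $j<n$. Let $\score[v_X](y)$ be the least $j\in\{0,\dots,n/2\}$ such that
\[
 v_X(n/2-j)\le y\le v_X(n/2+j),
\]
and let it be $n/2+1$ if there is no such $j$.
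\end{definition}

\begin{lemma}\label{lem:score}
For interleaved sequences and $X\sim X'$, $|\score[v_X](y)-\score[v_{X'}](y)|\le1$.
\end{lemma}
\begin{proof}
Let $j=\score[v_X](y)$. By symmetry it suffices to show $\score[v_{X'}](y)\le j+1$. This is trivial if $j\ge n/2$. Otherwise
$v_{X'}(n/2-j-1)\le v_X(n/2-j)\le y\le v_X(n/2+j)\le v_{X'}(n/2+j+1)$.
\end{proof}

\section{Problem Statement}
\subsection{Outlier Count}
Fix a radius $r>0$ and an integer $1\le k<N$. Let $B(x)$ be the closed Euclidean ball of radius $r$ around $x$.

\begin{definition}[Outliers]
The neighbors of record $i$ are $\Gamma_X(i)=\{j\ne i:x_j\in B(x_i)\}$, and its degree is $\deg_X(i)=|\Gamma_X(i)|$. It is an \emph{outlier} if $\deg_X(i)<k$ and an \emph{inlier} otherwise. The query $q(X)$ is the number of outliers, and $\omega=\omega_q$.
\end{definition}

Distinct records at the same location are neighbors, as in the proof of \cite[Theorem~4]{OFKS}. Counting in a subspace is the same problem after projecting and rescaling $r$. To \emph{isolate} a record is to move it to distance at least $10r$ from all others. Running times assume exact arithmetic and exact sampling, and we suppress polynomial factors in $1/\epsilon$ and $\log(1/\gamma)$.

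\subsection{The Smooth Sensitivity Baseline}
Let $c_t(X)$ be the largest number of records in one ball $B(x)$ whose degrees all lie in $[k-t,k+t]$, or all lie in $[k-1-t,k-1+t]$. The mechanism of \cite{OFKS} adds Gaussian noise with standard deviation at least
\begin{equation}\label{eq:baseline}
 \sigma(X)=\frac{5\sqrt{2\ln(2/\delta)}}{\epsilon}\,S(X),\qquad
 S(X)=\max_{0\le t\le N}e^{-\beta t}\min\{N,c_t(X)+t+1\},
\end{equation}
where $\beta=\epsilon/(4+4\ln(2/\delta))$.

\section{Differentially Private Count of Outliers}
We first settle the worst case. We then give a general mechanism and apply it to two linear programs.

\subsection{Exact Global Sensitivity}\label{sec:global}
Let $\kappa_d$ be the largest number of points in the closed unit ball of $\R^d$ with pairwise distances greater than $1$. Such points subtend angles greater than $60^\circ$ at the origin. Hence $\kappa_d$ is the strict kissing number (see \cite{Swa}), and $2\le\kappa_d\le K_d$. For example, $\kappa_1=2$, $\kappa_2=5$ and $\kappa_3=12$.

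\begin{theorem}[Global sensitivity]\label{thm:global}
Let $m=\min\{\kappa_d,\lfloor(N-1)/k\rfloor\}$. Then
\[
 km+1\le GS_q\le\min\{N,k\kappa_d+1\}.
\]
In particular, $GS_q=k\kappa_d+1$ if $N>k\kappa_d$, and $N/2\le GS_q\le N$ otherwise.
\end{theorem}

The cases $d=1,2$ agree with the values reported in \cite{OFKS}. The proof rests on three geometric facts, which we use again later.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] $(2/\sqrt3)^d\le\kappa_d\le3^d$.
\item[(ii)] Every ball $B(x)$ contains at most $k\kappa_d$ outliers.
\item[(iii)] Let $1\le m\le\kappa_d$ and $c\ge1$. There are $m$ clusters of $c$ points in $B(0)$ such that two of the points are within distance $r$ exactly when they share a cluster. Moreover, for each $0\le j\le mc$, some ball $B(x)$ with $\|x\|\le2r$ contains exactly $j$ of the points.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) These are the classical volume bounds. Balls of radius $1/2$ around the points are disjoint and lie in a ball of radius $3/2$, so $\kappa_d\le3^d$. Conversely, take a maximal set of unit vectors with pairwise distances greater than $1$. Every unit vector $x$ has $\langle x,u\rangle\ge1/2$ for some $u$ in the set. Then $0$ and $x$ both lie within $\sqrt3/2$ of $u/2$. So at most $\kappa_d$ balls of radius $\sqrt3/2$ cover the unit ball.

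(ii) The neighbor graph on these outliers has maximum degree at most $k-1$, so it is $k$-colorable. A color class has pairwise distances greater than $r$, and hence at most $\kappa_d$ members.

(iii) Shrink an extremal configuration slightly to get $m$ points in the interior of $B(0)$ with pairwise distances greater than $r$. Replace each by $c$ copies. For such a point $p$ and $s\ge0$, we have $p\in B(se_1)$ exactly when
\[
 s\le p_1+\sqrt{r^2-p_2^2-\dots-p_d^2}.
\]
These thresholds lie in $(0,2r)$. A small perturbation of the first coordinates makes them distinct and preserves the clusters. Now let $s$ run from $0$ to $2r$.
\end{proof}

We call the points in (iii) \emph{leaves}. A \emph{star} consists of the leaves and a \emph{hub}, which is a group of records at one of the locations $x$. The leaves in $B(x)$ are \emph{covered}. In our constructions different stars are at least $10r$ apart, and all unused records are isolated.

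\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $X\sim X'$ differ in record $p$. Any other record that is an inlier of $X$ and an outlier of $X'$ lies in $B(x_p)$. Lemma~\ref{lem:geom}(ii), applied to $X'$, gives $q(X')-q(X)\le k\kappa_d+1$. The upper bound follows by symmetry.

For the lower bound, take a star with $m$ clusters of size $k$, all covered by a hub of one record. These $km+1$ records are inliers, and isolating the hub makes all of them outliers. Finally, if $N\le k\kappa_d$, then $m=\lfloor(N-1)/k\rfloor$ and $km\ge\max\{k,N-k\}\ge N/2$.
\end{proof}

\subsection{A Mechanism with a Window and a Budget}
We replace the smooth upper bound by the following object.

\begin{definition}[Envelope]
Let $\Lambda\ge2$. A \emph{$\Lambda$-envelope} of a query $f$ is a family of numbers $g_X(w,b)$, indexed by integers $w,b\ge0$, such that:
\begin{enumerate}
\item[(E1)] $g_X(w,0)=f(X)$;
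\item[(E2)] $g_X$ is nondecreasing in $w$ and concave in $b$, and $1\le g_X(w,b+1)-g_X(w,b)\le\Lambda$;
\item[(E3)] $g_X(w,b)\le g_{X'}(w+1,b+1)$ whenever $X\sim X'$.
\end{enumerate}
Its \emph{gain} is $G_X(w,b)=g_X(w,b)-f(X)$.
\end{definition}

Set $\theta=\epsilon/4$, $M=\lceil\log(3\Lambda)\rceil$, and
\begin{equation}\label{eq:param}
 J=2\Bigl\lceil\frac4\epsilon\ln\frac{2(M+3)}{\gamma}\Bigr\rceil,\qquad
 W=2\Bigl\lceil\frac8\epsilon\ln\frac{46\Lambda}{\gamma}\Bigr\rceil .
\end{equation}
Then $J\le W$, $J=\Theta(\epsilon^{-1}\log\frac{\log\Lambda}{\gamma})$ and $W=\Theta(\epsilon^{-1}\log\frac\Lambda\gamma)$. Algorithm~\ref{alg:main} first selects a scale $\lambda$ that bounds the slope of the envelope beyond budget $2J$. It then releases a value at that scale.

\begin{algorithm}[t]
\caption{Release of $f$ from a $\Lambda$-envelope $g$}\label{alg:main}
\DontPrintSemicolon
\KwIn{Database $X$ and parameters $\epsilon,\gamma$.}
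\KwOut{An estimate of $f(X)$.}
For $0\le j\le J$, set $D_X(j)=g_X(W+j,2J+j)-g_X(W-j,J-j)$ and $v_X(j)=\lceil\log(D_X(j)/J)\rceil$\;
Draw $m\in\{0,\dots,M\}$ with probability proportional to $\exp(-\theta\,\score[v_X](m))$, and set $\lambda=2^m$\;
For $0\le w\le W$, set $F_X(w)=\max_{0\le b\le w}\{g_X(w,b)-\lambda b\}$ and $u_X(w)=F_X(w)+\lambda(w-W/2)$\;
Set $s_X(y)=\max\{\score[u_X](y),\ |y-f(X)|/\Lambda-4W\}$\;
\Return{$y\in\R$ drawn with density proportional to $\exp(-\theta s_X(y))$}
\end{algorithm}

\begin{theorem}[Envelope mechanism]\label{thm:env}
Algorithm~\ref{alg:main} is $\epsilon$-private. For every $X$, with probability at least $1-\gamma$, its error is at most $5\,G_X(2W,J)$. It uses $O(W^2)$ values of $g_X$ and $\mathrm{poly}(W)$ further operations.
\end{theorem}
\begin{proof}
\emph{Privacy.} By (E2), $D_X$ is nondecreasing. Applying (E3) to each of its two terms gives $D_X(j)\le D_{X'}(j+1)$. So the $v_X$ are interleaved. For any fixed $\lambda$, $F_X$ is nondecreasing, and (E3) gives $F_X(w)\le F_{X'}(w+1)+\lambda$. So the $u_X$ are interleaved. Also
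\[
 f(X)=g_X(0,0)\le g_{X'}(1,1)\le f(X')+\Lambda .
\]
With Lemma~\ref{lem:score}, both scores change by at most $1$ between neighbors. Each of the two draws is therefore $\epsilon/2$-private.

\emph{The scale.} By (E1) and (E2),
\[
 J\le D_X(0)\le D_X(J)=G_X(W+J,3J)\le3J\Lambda .
\]
Hence $v_X(J/2)$ belongs to $\{0,\dots,M\}$, and it has score $0$. Values outside $[v_X(0),v_X(J)]$ have score above $J/2$. So, except with probability $Me^{-\theta J/2}$,
\begin{equation}\label{eq:scale}
 D_X(0)/J\le\lambda\le2D_X(J)/J .
\end{equation}
Fix such a $\lambda$, and note that $1\le\lambda\le6\Lambda$. Write $f=f(X)$ and $R=G_X(W,2J)$. The number $D_X(0)/J$ is the average slope of $g_X(W,\cdot)$ on $[J,2J]$. By concavity, every increment beyond $2J$ is at most $\lambda$. Thus $g_X(w,b)-\lambda b\le g_X(W,2J)$ for all $w\le W$ and all $b$, and
\begin{equation}\label{eq:F}
 f\le F_X(w)\le f+R\qquad(0\le w\le W).
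\end{equation}

\emph{The output.} Let $I=[u_X(0),u_X(W)]$. We have $0\le F_X(w)-f\le\Lambda W$ and $\lambda W/2\le3\Lambda W$. So $|y-f|\le4\Lambda W$ on $I$, and $s_X=\score[u_X]$ there. Take $j=\lceil1/\theta\rceil\le W/2$, so that $1\le\theta j\le5/4$. The interval $[u_X(W/2-j),u_X(W/2+j)]$ has length at least $2\lambda j$ and score at most $j$. Therefore
\[
 Z:=\int_\R e^{-\theta s_X(y)}\,dy\ge2\lambda je^{-\theta j}\ge\frac{2\lambda}{3\theta}.
\]
Outside $I$ we have $s_X(y)\ge\max\{W/2,|y-f|/\Lambda-4W\}$. Using $(9x+2)e^{-x/4}\le36/e+2$ for $x\ge0$, we get
\[
 \Pr[y\notin I]\le\frac{(9\Lambda W+2\Lambda/\theta)e^{-\theta W/2}}{Z}
 \le\frac32\Lambda(9\theta W+2)e^{-\theta W/2}
 \le23\Lambda e^{-\theta W/4}\le\frac\gamma2 .
\]
By \eqref{eq:F}, a point of $I$ at distance $z$ from $[f,f+R]$ has score at least $z/\lambda$. So the points of $I$ with $z>\lambda J/2$ have probability at most
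\[
 \frac2Z\int_{\lambda J/2}^\infty e^{-\theta z/\lambda}\,dz\le3e^{-\theta J/2}.
\]
The three failure probabilities add up to at most $\gamma/2+(M+3)e^{-\theta J/2}\le\gamma$. If none of the failures occurs, \eqref{eq:scale} and concavity give
\[
 |y-f|\le R+\lambda J/2\le G_X(W,2J)+G_X(W+J,3J)\le5\,G_X(2W,J).
\]
Finally, the output density has $O(W)$ pieces, each constant or exponential, so it can be sampled in the stated time.
\end{proof}

\subsection{Efficient Computation in Every Dimension}
Our first envelope counts the outliers that remain or arise after a fractional deletion of records. It involves no search over balls. The \emph{slack} of record $i$ is $s_i=\deg_X(i)-k+1$, which is positive exactly for inliers. Let
\[
 h_w(X)=\max_{1\le j\le N}\ \sum_{i\in\Gamma_X(j):\ 1\le s_i\le w}\frac1{s_i}.
\]

\begin{theorem}[Polynomial-time count]\label{thm:del}
Let $J$ and $W$ be given by \eqref{eq:param} with $\Lambda=N+1$. There is an $\epsilon$-private mechanism, running in time polynomial in $N$ and $d$, whose error on every $X$ is at most $5J(1+h_{2W}(X))$ with probability at least $1-\gamma$.
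\end{theorem}
\begin{proof}
Let $g_X(w,b)$ be $b$ plus the maximum of $\sum_iz_i$ over $y,z\in[0,1]^N$ subject to
\begin{equation}\label{eq:del}
 \sum_jy_j\le b,\qquad z_i=0\ \text{ if }s_i>w,\qquad
 s_iz_i\le\sum_{j\in\Gamma_X(i)}\min\{y_j,z_i\}\ \text{ for all }i .
\end{equation}
With one auxiliary variable for each minimum, this is a linear program of size $O(N^2)$.

Outliers can always take $z_i=1$, and $b=0$ forces $z_i=0$ for inliers. This gives (E1) for $f=q$. The optimum lies in $[0,N]$, is nondecreasing in $w$ and $b$, and is concave in the right-hand side $b$. This gives (E2).

For (E3), let $X'$ differ from $X$ in record $p$, and let $(y,z)$ be feasible for $(X,w,b)$. Define $(y',z')$ by setting $y'_p=1$ and $z'_p=0$ and keeping the other coordinates. For $i\ne p$, the slack in $X'$ is $s_i'=s_i-\mathbf 1[p\in\Gamma_X(i)]+\mathbf 1[p\in\Gamma_{X'}(i)]$. Each minimum in \eqref{eq:del} is at most $z_i$, so
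\[
 s_i'z_i\le\sum_{j\in\Gamma_X(i)\setminus\{p\}}\min\{y_j,z_i\}+\mathbf 1[p\in\Gamma_{X'}(i)]\,z_i
 =\sum_{j\in\Gamma_{X'}(i)}\min\{y'_j,z_i\}.
\]
Also, $z_i>0$ implies $s'_i\le w+1$. Thus $(y',z')$ is feasible for $(X',w+1,b+1)$. The sum of the $z_i$ drops by at most $1$ while the term $b$ rises by $1$, which proves (E3).

Finally, an inlier with $s_i\le w$ has $z_i\le\sum_{j\in\Gamma_X(i)}y_j/s_i$. Summing over these inliers gives $G_X(w,b)\le b(1+h_w(X))$. Apply Theorem~\ref{thm:env}.
\end{proof}

The proof uses only the neighbor graph, so it applies to any symmetric distance.

\begin{corollary}\label{cor:compare}
Let $0<\delta\le\min\{1/N,\gamma\}$. On every $X$, with probability at least $1-\gamma$, the mechanism of Theorem~\ref{thm:del} has error
\[
 O\Bigl(\frac{\log(\gamma^{-1}\log N)}{\sqrt{\log(1/\delta)}}\Bigr)\cdot\sigma(X).
\]
\end{corollary}
\begin{proof}
The assumption on $\delta$ gives $\beta W=O(1)$. Let $t=\min\{2W,N\}$. The records in each sum defining $h_{2W}(X)$ lie in one ball and have degrees in $[k,k+t]$. Hence
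\[
 1+h_{2W}(X)\le\min\{N,c_t(X)+1\}\le e^{\beta t}S(X)=O(S(X)).
\]
Substitute \eqref{eq:baseline} and \eqref{eq:param}.
\end{proof}

\subsection{Near-Optimal Error on Every Database}
The quantity $h_w$ can be much larger than the local modulus. Our second envelope uses fractional insertions, which can be rounded to actual databases near $X$. Recall that $\Delta=\min\{N,k\kappa_d\}$. In this subsection we take $\Lambda=1+\min\{N,k3^d\}$ in \eqref{eq:param}, so the mechanism does not need to know $\kappa_d$. By Lemma~\ref{lem:geom}(i), $\Delta\le\Lambda\le1+\Delta^8$, and hence $W=\Theta(\epsilon^{-1}\log(\Delta/\gamma))$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $k\le N/2$ and $t^*=\max\{\lceil1/\epsilon\rceil,\min\{k+1,8W\}\}$. There is an $\epsilon$-private mechanism $\A$ such that, for every $X$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:main}
 |\A(X)-q(X)|\le C\log(2k)\,\log\frac{\log\Delta}{\gamma}\,\bigl(\omega(X,t^*)+t^*\bigr),
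\end{equation}
where $C$ is an absolute constant. The added term $t^*$ can be omitted if $k<t^*$ or if $X$ has an inlier. In particular, for $k<1/\epsilon$ the last factor can be replaced by $\omega(X,\lceil1/\epsilon\rceil)$. The running time is polynomial in $N$, $d$ and $\min\{2^{q(X)},(q(X)+1)^{d+1}\}$.
\end{theorem}

The \emph{deficit} of record $i$ is $a_i=k-\deg_X(i)$, which is positive exactly for outliers. Let $g_X(w,b)$ now be $b$ plus the maximum of $\sum_iz_i$, over $z\in[0,1]^N$ and finitely supported nonnegative measures $\mu$ on $\R^d$, subject to
\begin{equation}\label{eq:ins}
 \mu(\R^d)\le b,\qquad z_i=0\ \text{ if }a_i>w,\qquad a_iz_i\le\mu(B(x_i))\ \text{ for all }i .
\end{equation}
We need two lemmas about this program.

\begin{lemma}\label{lem:ins}
The family $g$ is a $\Lambda$-envelope of $N-q$. Each of its values can be computed in the time stated in Theorem~\ref{thm:main}.
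\end{lemma}
\begin{proof}
The constraints on inliers are vacuous. So an atom of $\mu$ at $x$ matters only through the set of outliers in $B(x)$, which we may assume is nonempty. The smallest ball enclosing this set has radius at most $r$, and moving the atom to its center preserves feasibility. That center is the circumcenter, within their affine hull, of at most $d+1$ affinely independent points of the set~\cite{FGK}. We may thus restrict $\mu$ to at most $\min\{2^{q(X)},(q(X)+1)^{d+1}\}$ explicit locations. Then \eqref{eq:ins} is a linear program of the stated size.

For $b=0$ the optimum is the number of inliers, which is (E1). Monotonicity and concavity hold as for \eqref{eq:del}. By Lemma~\ref{lem:geom}(ii),
\[
 \sum_{i\text{ outlier}}z_i\le\sum_{i\text{ outlier}}\mu(B(x_i))\le b\Delta .
\]
So the first increment in $b$ is at most $1+\Delta\le\Lambda$, and by concavity so are the others. This proves (E2).

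For (E3), let $X'$ differ from $X$ in record $p$. Given a feasible $(\mu,z)$, add a unit atom at the old location $x_p$ and reset $z_p$ to $0$. For $i\ne p$, the deficit in $X'$ satisfies $a_i'\le a_i+\mathbf 1[x_p\in B(x_i)]$. Since $0\le z_i\le1$, the new solution is feasible for $(X',w+1,b+1)$. The increase of $b$ pays for the loss of $z_p$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $k\le N/2$, and let $t$ be a positive integer with $t\ge\min\{k,4w\}$. With $L=1+\lceil\log\min\{k,t\}\rceil$,
\[
 G_X(w,t)\le4t+54L\,\omega(X,t).
\]
\end{lemma}
\begin{proof}
Let $(\mu,z)$ be optimal for budget $t$, and let $V$ be the sum of $z_i$ over the outliers. Then $G_X(w,t)=t+V$. If $t\ge N$, moving all records to one location shows that $V\le q(X)\le\omega(X,t)$. So assume $t<N$.

\emph{Choosing the records to move.} The database has fixed size, so inserted records have to be taken from elsewhere. For a set $T$ of $t$ records, put
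\[
 a_i^T=a_i+|\Gamma_X(i)\cap T|\le k ,
\]
and call an outlier \emph{good} if $a_i^T\le t$. If $t\ge k$, every outlier is good. Otherwise $t\ge4w$, and every outlier with $z_i>0$ has $a_i\le t/4$. For uniformly random $T$, the mean of $|\Gamma_X(i)\cap T|$ is at most $tk/N\le t/2$. By Markov's inequality such an outlier is good with probability at least $1/3$. In both cases we can fix $T$ so that the set $P$ of good outliers outside $T$ satisfies
\begin{equation}\label{eq:good}
 \sum_{i\in P}z_i\ge V/3-t .
\end{equation}
Let $Y_0$ be $X$ with the records of $T$ isolated. Each $i\in P$ is an outlier of $Y_0$ with deficit $a_i^T$. Let $\nu$ be $\mu$ plus a unit atom at $x_p$ for each $p\in T$. Then $0<\nu(\R^d)\le2t$ and $\nu(B(x_i))\ge a_i^Tz_i$.

\emph{Placing the records.} Partition $P$ into the classes $P_\ell=\{i\in P:2^{\ell-1}<a_i^T\le2^\ell\}$ for $0\le\ell<L$. Fix $\ell$, and put $m=\min\{2^\ell,t\}$ and $n=\lfloor t/m\rfloor\ge t/(2m)$. Every $i\in P_\ell$ has $m/2\le a_i^T\le m$. Draw $n$ locations independently from $\nu/\nu(\R^d)$. Form $Y_1$ from $Y_0$ by placing $m$ records of $T$ at each of them.

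No degree decreases from $Y_0$ to $Y_1$. A record $i\in P_\ell$ becomes an inlier if some location falls in $B(x_i)$, and each location does so with probability at least $mz_i/(4t)$. So $i$ becomes an inlier with probability at least $1-e^{-z_i/8}\ge z_i/9$. Both $Y_0$ and $Y_1$ are within distance $t$ of $X$. Hence
\[
 \frac19\sum_{i\in P_\ell}z_i\le\mathbb E[q(Y_0)-q(Y_1)]\le2\,\omega(X,t).
\]
Summing over $\ell$ and using \eqref{eq:good} gives $V\le3t+54L\,\omega(X,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} on the envelope \eqref{eq:ins}, subtract the result from $N$, and clip to $[0,N]$. Privacy and running time follow from Theorem~\ref{thm:env} and Lemma~\ref{lem:ins}. Since $t^*\ge\min\{k,8W\}$, Lemma~\ref{lem:round} applies with $w=2W$ and $t=t^*$. By concavity, with probability at least $1-\gamma$ the error is at most
\[
 5\,G_X(2W,J)\le5\max\{1,J/t^*\}\bigl(4t^*+54L\,\omega(X,t^*)\bigr).
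\]
Here $L=O(\log(2k))$ and $J/t^*\le\epsilon J=O(\log\frac{\log\Delta}\gamma)$, which proves \eqref{eq:main}.

Now suppose that $k<t^*$ or that $X$ has an inlier. Put $t=\min\{t^*,N\}$. We claim that $\omega(X,t^*)\ge t/2$. If $X$ has at least $t/2$ inliers, isolate $\lceil t/2\rceil$ of them. Otherwise it suffices to reach a database with at least $t$ inliers. If $k<t^*$, then $k<t$, and we move $t$ records to one location. If $X$ has an inlier, we move $t-1$ other records onto it. This proves the claim. So either $t^*\le2\omega(X,t^*)$, or the error is at most $N\le2\omega(X,t^*)$. In both cases the added term can be omitted after enlarging $C$. Finally, $k<1/\epsilon$ implies $k<t^*=\lceil1/\epsilon\rceil$.
\end{proof}

\section{Limits of Differentially Private Counting}
We now show that two features of Theorem~\ref{thm:main} are forced, regardless of running time. We then compare with existing mechanisms on explicit databases.

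\subsection{Lower Bounds on the Ratio and the Radius}
\begin{theorem}\label{thm:lower}
Let $\A$ be $\epsilon$-private, let $k\le N/2$, and let $t$ and $K$ be positive integers. Suppose that on every $X$ the error of $\A$ is at most $K(\omega(X,t)+t)$ with probability at least $1/2$.
\begin{enumerate}
\item[(i)] For fixed $\epsilon$, $k$ and $t$, we have $K=\Omega(\log\log\Delta)$ as $\Delta\to\infty$.
\item[(ii)] If $t\le k/3$, then $K\ge\Delta e^{-3\epsilon t}/(90t)-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use packing. Suppose that $Q$ databases have pairwise distances at most $s$, and that each sends the output into its own event with probability at least $1/2$. If these events are disjoint, then $Q\le2e^{\epsilon s}$, since on the first database each of them has probability at least $e^{-\epsilon s}/2$.

(i) We may assume $K\le\log\log\Delta$. Let $n=8Kt$ and $m=\lfloor\Delta/(2nk)\rfloor\le\kappa_d$. Take $n$ stars, each with $m$ clusters of size $k$ and a hub of $t+1$ records. For large $\Delta$ this uses at most $N$ records. For each power of four $U\in[3n,mk]$, let $X^U$ be the database in which every hub leaves exactly $U$ leaves of its star uncovered. There are $\Omega(\log\Delta)$ such databases. They differ only in the hubs, so their distances are at most $n(t+1)\le16Kt^2$.

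A covered leaf has degree $k+t$, and an uncovered leaf has degree $k-1$. Suppose that at most $t$ records are moved. An unmoved covered leaf remains an inlier. Each moved record becomes a neighbor of at most $U$ unmoved records that were uncovered leaves or isolated. Counting also the moved records and the hubs,
\[
 \omega(X^U,t)+t\le tU+n(t+1)+2t\le2tU .
\]
So the permitted error is at most $2KtU=nU/4$. Let $q_0$ be the number of unused records. Then $q(X^U)-q_0$ lies between $nU$ and $nU+n(t+1)\le5nU/4$. With probability at least $1/2$, the output therefore lies in $q_0+[3nU/4,3nU/2]$. These intervals are disjoint. Hence $2e^{16\epsilon Kt^2}=\Omega(\log\Delta)$.

(ii) Take one star with $m=\min\{\kappa_d,\lfloor N/k\rfloor-1\}$ clusters of size $k-t$ and a hub of $2t+1\le3t\le k$ records. Since $mk\ge\Delta/3$, it has $n=m(k-t)\ge2\Delta/9$ leaves. For $0\le j\le n$, let $X^j$ be the database in which exactly $j$ leaves are covered. These databases have pairwise distances at most $3t$.

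Covered leaves have degree $k+t$. Uncovered leaves and unused records have degree at most $k-t-1$. After $t$ moves, only moved records and hub records can have changed status, so $\omega(X^j,t)\le4t$. Also $N-j-3t\le q(X^j)\le N-j$. So with probability at least $1/2$ the output lies in $[N-j-3t-5Kt,\ N-j+5Kt]$. These intervals are disjoint as $j$ ranges over the multiples of $10Kt+4t$. Hence $n/(10Kt+4t)\le2e^{3\epsilon t}$, which implies the claim.
\end{proof}

For fixed $k$, $\epsilon$ and $\gamma$, part (i) and Theorem~\ref{thm:main} show that the best possible ratio to $\omega(X,t^*)$ is $\Theta(\log\log\Delta)$. This is $\Theta(\log d)$ when $N\ge k\kappa_d$.

Part (ii) concerns the radius. If $\epsilon\ge\Delta^{-1/4}$ and $t\le\min\{k/3,(\ln\Delta)/(6\epsilon)\}$, it gives $K=\Omega(\Delta^{1/4}/\log\Delta)$. In this range of $\epsilon$, and for constant $\gamma$, shrinking the radius $\min\{k+1,8W\}$ by a large enough constant factor turns a polylogarithmic ratio into a polynomial one.

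\subsection{Comparison with Existing Mechanisms}\label{sec:compare}
In both examples $\epsilon$ is fixed, $\gamma=1/10$, and $d$ grows.

{\bf The smooth upper bound of \cite{OFKS}.} Take $\kappa_d$ clusters of size $k+1$ from Lemma~\ref{lem:geom}(iii) and no other records. Every degree equals $k$, so $c_0(X)=N$ and $\sigma(X)\ge N/\epsilon$. On the other hand $h_{2W}(X)=k$, so Theorem~\ref{thm:del} gives error $O(k\epsilon^{-1}\log\log N)$.

{\bf General mechanisms.} Let $k=1$, $\epsilon<1$ and $t=\lceil1/\epsilon\rceil$. Let $X$ consist of one star with $\kappa_d$ clusters of size $1$, all covered by a hub of $t+1$ records. Then $q(X)=0$ and $\omega(X,t)\le2t+1$, so Theorem~\ref{thm:main} gives error $O(\log d)$.

After $t$ hub records are isolated, the local sensitivity is at least $\kappa_d$. So even the exact $\beta$-smooth sensitivity at $X$ is at least $e^{-2}\kappa_d$ for every $\beta\le\epsilon$. Deleting the hub changes the count by $\kappa_d$, so guarantees in terms of $t+1$ or more deletions~\cite{FDY,LRSS} are of order at least $\kappa_d$. The inverse sensitivity mechanism gives $y\in\{0,\dots,N\}$ the weight $\exp(-\frac\epsilon2\min\{H(X,Y):q(Y)=y\})$. By moving the hub we see that every $y\le\kappa_d$ has weight at least $e^{-3/2}$. The total weight is at most $N+1=\kappa_d+t+2$. So for large $d$ its error is at least $\kappa_d/2=2^{\Omega(d)}$ with probability greater than $1/10$.

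\section{Conclusion}
We determined the global sensitivity of the outlier count and replaced its smooth sensitivity bound by two linear programs. The deletion program gives pure differential privacy in polynomial time in every dimension, with asymptotically less error than the mechanism of \cite{OFKS} on every database when $\delta\le1/N$. The insertion program follows the local modulus, with a ratio that is optimal up to constants for fixed $k$ and $\epsilon$.

Our comparisons are asymptotic. The constants are large, especially in Corollary~\ref{cor:compare}, and we have not run experiments. We do not know whether the factor $\log(2k)$ is necessary, or whether the guarantee of Theorem~\ref{thm:main} can be attained in time polynomial in both $N$ and $d$. We have not treated the subspace discovery query of \cite{OFKS}.

\end{document}
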